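# The Price of Hardness: Optimal Gradients and a Trainability Threshold for Differentiable Top-$k$

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentiable top-$k$ layer should keep its budget, stay close to hard selection, and return usable gradients. We determine how far these requirements are compatible. For every dimension, budget, and hardness, there is an explicit integer $d$ such that no layer has a weak Jacobian with a finite $d$-th moment on Gaussian scores. The LaPrune layer has finite moments of every lower order, and they are optimal among all layers up to factors independent of dimension and budget. We also locate a sharp transition in its training dynamics at hardness $\gamma_\star=1-n/(2k(n-k))$. Above it, gradient flow on the scores never changes the selected set, whatever the smooth loss. Below it, top-$k$ cross-entropy selects its target from every initialization with distinct scores.

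## 1 Introduction

Expert routing, pruning, feature selection, and sparse autoencoders all keep $k$ out of $n$ scored components. A relaxation lets such a model train with a soft mask and deploy with a hard one. The closer the two masks are, the better the training objective describes the deployed model.

Antczak et al. (2026a) made this closeness a parameter. Their layer, LaPrune, fixes both the mass and the second moment of the mask, and a normalized hardness $\gamma\in(0,1)$ moves it from uniform to binary. Their theory describes the resulting masks and leaves optimization open. Their experiments also contain a puzzle. The value $\gamma=0.9$ works well for feature selection and sparse autoencoders. On CIFAR-100, a schedule ending at $0.8$ reaches 72% accuracy, while one ending at $0.9$ falls to chance.

This raises two questions. What must hardness cost in the gradients of *any* layer? At what hardness does learning stop?

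Both answers are governed by

$$
D=\frac{k(n-k)}{n}(1-\gamma),
$$

which bounds the mass placed outside the top $k$. The tradeoff has discrete transitions. If $D<1/2$, no layer is weakly differentiable. If $1/2\le D<2/3$, weakly differentiable layers exist, but their Jacobians all have infinite variance. Each further moment becomes finite at its own threshold. The CIFAR-100 runs that collapse are exactly those that reach $D<1/2$.

This paper proves:

- a topological obstruction that limits the integrability of the Jacobian of every sufficiently hard layer, with no assumption of symmetry, monotonicity, or functional form,
- finite-sample upper and lower bounds on all remaining moments, showing that LaPrune attains the optimal integrability and the optimal order of magnitude,
- a sharp threshold between frozen and successful gradient flow through LaPrune.

## 2 Related Work

**Differentiable Top-$k$.** Existing operators use optimal transport (Xie et al. 2020), convex regularization (Sander et al. 2023), dynamic programming (Vivier-Ardisson et al. 2026), or a Laplace barrier (Struski et al. 2025; Antczak et al. 2026b). At a fixed temperature they gain regularity by returning diffuse masks on nearly tied scores. LaPrune, the closest work to ours, prescribes hardness for every input. Fixing two norms to control concentration goes back to Hoyer (2004).

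**Limits of Smooth Selection.** Epasto et al. (2020) find optimal Lipschitz constants for soft-max functions with a given additive loss in score, and rule out Lipschitz functions with a multiplicative guarantee. We constrain the distance between masks, for every $k$, and determine which moments remain finite. Tran Huu et al. (2026) classify the discontinuities of hard routing by the number of tied scores and estimate the volumes of their neighborhoods. We identify which ties no relaxation can smooth. Esmaeili et al. (2023) study topological obstructions for encoders with geometric latent spaces.

**Background: LaPrune.** Fix integers $1\le k<n$ and put $a=k/n$. A *mask* is a point of $\Delta=\{p\in[0,1]^n:\sum_ip_i=k\}$. It has hardness $\gamma\in(0,1)$ if $\sum_ip_i^2=[a+(1-a)\gamma]k$, or equivalently

$$
\mathcal D(p):=\sum_ip_i(1-p_i)=D=na(1-a)(1-\gamma).
$$

Let $\sigma$ be the standard Laplace CDF, so that $\sigma'(z)=\frac12e^{-|z|}=\min\{\sigma(z),1-\sigma(z)\}$. For scores $r\in\mathbb R^n$, LaPrune returns the mask $P_\gamma(r)$ with entries

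$$
p_i=\sigma(z_i),\qquad z_i=\frac{r_i-b}{t},
$$

where $b$ and $t>0$ solve $\sum_ip_i=k$ and $\mathcal D(p)=D$. Let $\Omega$ be the set of scores for which a solution exists.

We use one result of Antczak et al. (2026a, Theorem 1). For nonconstant $r$, with $b$ chosen to meet the budget, $\mathcal D(p)$ is continuous and strictly increasing in $t$.

## 3 Hardness as Distance to Deployment

Write $r_{(1)}\ge\dots\ge r_{(n)}$ for the sorted scores, and $S(r)$ for the indices of the $k$ largest when $r_{(k)}>r_{(k+1)}$. Unmarked norms are Euclidean or operator norms.

**Admissible Layers.** The mass that a mask misplaces relative to a $k$-set $S$ is

$$
E(p,S)=\sum_{i\notin S}p_i=\sum_{i\in S}(1-p_i)=\tfrac12\|p-\mathbf 1_S\|_1 .
$$

Always $\mathcal D(p)\le2E(p,S)$. If some number $u$ satisfies $p_i\ge u$ on $S$ and $p_i\le u$ off $S$, then $\mathcal D(p)\ge uE+(1-u)E=E$. Hence

$$
E(p,S)\le\mathcal D(p)\le2E(p,S)\quad\text{when $S$ indexes $k$ largest entries of $p$.}\tag{1}
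$$

Let $\mathcal A_\gamma$ be the class of all measurable maps $P:\mathbb R^n\to\Delta$ such that

$$
E(P(r),S(r))\le D\quad\text{for almost every }r.
$$

By (1), it contains every order-preserving layer of hardness at least $\gamma$, including LaPrune. It also contains every layer that achieves the same distance to deployment by other means.

**Gradient Size.** For $1\le q<\infty$, define

$$
G_q(P)=\big(\mathbb E\|\nabla P(r)\|^q\big)^{1/q},\qquad r\sim N(0,I_n),
$$

if $P$ is weakly differentiable, and $G_q(P)=\infty$ otherwise. Weak differentiability says that averaging the Jacobian over smooth, compactly supported input noise gives the derivative of the averaged mask. This is what unbiased backpropagation requires. Hard top-$k$ fails it, although its pointwise Jacobian vanishes almost everywhere.

**The Critical Order.** Suppose that $j+l$ tied scores compete for $j$ slots. Splitting the slots equally misplaces mass $jl/(j+l)$. For $1\le m\le n$, set

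$$
h_m=\max\Big\{\frac{jl}{m}:\ j,l\in\mathbb Z,\ j+l=m,\ 0\le j\le k,\ 0\le l\le n-k\Big\}.
$$

This sequence begins $0,\frac12,\frac23$ and increases strictly to $h_n=na(1-a)$. The *critical order* is the unique $d\in\{1,\dots,n-1\}$ with

$$
h_d\le D<h_{d+1}.
$$

**The LaPrune Jacobian.** Let $w_i=\sigma'(z_i)$, $W=\operatorname{diag}(w)$, and $N=\sum_iw_i$. For a vector $x$, write $\bar x=\sum_iw_ix_i/N$ and $\tilde x=x-\bar x\mathbf 1$. Put

$$
K=\sum_iw_i\tilde z_i\tilde p_i=\frac1N\sum_{i<i'}w_iw_{i'}(z_i-z_{i'})(p_i-p_{i'}).\tag{2}
$$

**Lemma 1 (Dimension-Free Jacobian Bound).** *The set $\Omega$ is open. It consists of the scores with $r_{(k)}>r_{(k+1)}$, together with those whose tie at the cutoff has $jl/(j+l)<D$. The temperature is bounded on bounded subsets of $\Omega$. On $\Omega$, the Jacobian $J=\nabla P_\gamma$ is locally Lipschitz and satisfies*

$$
tJ=W-\frac{ww^\top}{N}-\frac{(W\tilde z)(W\tilde p)^\top}{K},
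\qquad J\mathbf 1=Jr=0,\qquad \|J\|\le\frac2t.\tag{3}
$$

The formula is a centered form of the implicit derivative of Antczak et al. (2026a). The bound is the new part, and it holds however small $K$ becomes. The proof is in Supplementary Section A.

## 4 Theoretical Analysis of Gradients and Training

**Optimal Gradients.** Let $\phi$ and $\Phi$ be the standard normal density and CDF, and put $I(u)=\phi(\Phi^{-1}(u))$. Define

$$
\Gamma=\frac{nI(a)}{D}=\frac{I(a)}{a(1-a)(1-\gamma)}.
$$

**Theorem 1 (The Price of Hardness).** *Let $1\le k<n$, $0<\gamma<1$, and $1\le q<\infty$.*

1. *If $q\ge d$, then $G_q(P)=\infty$ for every $P\in\mathcal A_\gamma$.*
2. *If $q<d$, then*

$$
\frac{\gamma^2}{12}\,\Gamma\ \le\ \inf_{P\in\mathcal A_\gamma}G_q(P)\ \le\ G_q(P_\gamma)\ \le\ C_q\,\Gamma,
$$

*where $C_q$ depends only on $q$.*

The first part follows from Theorem 2 below. The second is proved in Supplementary Sections C and D.

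For $\gamma\ge1/2$, no other mask family or concentration constraint in this class improves on LaPrune by more than a factor depending on $q$. The bound holds uniformly up to and including each threshold $D=h_d$. Up to a constant, $\Gamma$ is the reciprocal of the near-binary mean-field temperature of Antczak et al. (2026a). Their asymptotic scale is therefore the optimal scale at finite $n$, for precisely those moments that can be finite.

A finite second moment is possible if and only if $D\ge2/3$, that is,

$$
\gamma\le1-\frac{2n}{3k(n-k)}.
$$

For routing to two of eight experts, this requires $\gamma\le5/9$.

**An Obstruction for Any Layer.** One might try to avoid the singularities by breaking near-ties in a biased way, or by accepting some wrong selections. This does not help.

**Theorem 2 (Topological Obstruction).** *Let $\psi$ be nondecreasing with $\psi(x)=o(x)$ as $x\to\infty$. Let $P:\mathbb R^n\to\Delta$ be measurable. Suppose that for almost every $r$ there is a $k$-set $\hat S$ with*

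$$
E(P(r),\hat S)\le D,\qquad \sum_{i\in\hat S}r_i\ge\sum_{i\le k}r_{(i)}-\psi(\|r\|).
$$

*Then $P$ is not continuous, and it does not belong to the Sobolev space $W^{1,d}_{\rm loc}(\mathbb R^n)$.*

The proof is in Supplementary Section B. The conclusion rules out a finite $d$-th moment under every score density that is locally bounded away from zero.

**The Trainability Threshold.** The first transition, $D=1/2$, occurs at

$$
\gamma_\star=1-\frac{n}{2k(n-k)}.
$$

We study gradient flow with the scores as parameters, as in feature selection and learned pruning.

**Theorem 3 (Frozen and Trainable Phases).**

1. *Let $s_1<\infty$. Let $g(s)$ be a bounded measurable upstream gradient, and let $\gamma(s)$ be a measurable schedule with values in a compact subset of $(\gamma_\star,1)$. Every locally absolutely continuous solution in $\Omega$ of*
$$
\dot r=-\nabla P_{\gamma(s)}(r)^\top g(s),\qquad 0\le s<s_1,
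$$
*has $\inf_s(r_{(k)}-r_{(k+1)})>0$ and $S(r(s))=S(r(0))$. In particular, for fixed $\gamma>\gamma_\star$ and any loss that is $C^1$ on $\Delta$, gradient flow exists for all time and never changes the selected set.*

2. *Let $0<\gamma<\gamma_\star$, fix a target index $y$, and let $r(0)$ have distinct entries. Along the maximal solution of*
$$
\dot r=\nabla\log P_\gamma(r)_y,
$$
*there is a finite time from which $r_y>r_{(k+1)}$ holds for as long as the solution exists.*

The proof is in Supplementary Section E. For fixed $\gamma$, the first part also covers the loss $-\log p_y$, because $p_y$ is nondecreasing along its flow. Thus the same loss, from the same initialization, corrects a wrong selection when $\gamma<\gamma_\star$ and never corrects it when $\gamma>\gamma_\star$. Since $g$ is arbitrary, jointly training downstream weights does not prevent freezing.

## 5 Comparison with Reported Experiments

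We run no new experiments. The table evaluates our thresholds on configurations tabulated by Antczak et al. (2026a). For annealed runs it uses the final hardness.

| Task $(n,k)$ | $\gamma_\star$ | $\gamma$ | $D$ | $d$ | Reported result |
|---|---|---|---|---|---|
| Sparse autoencoder $(4096,32)$ | 0.984 | 0.9 | 3.175 | 12 | FVU 0.346 |
| Feature selection $(200,10)$ | 0.947 | 0.9 | 0.95 | 3 | F1 0.800 |
| CIFAR-100 $(100,5)$ | 0.895 | 0.3 | 3.325 | 14 | ACC@1 72.8 |
| | | 0.5 | 2.375 | 9 | 71.8 |
| | | 0.7 | 1.425 | 5 | 67.4 |
| | | annealed to 0.8 | 0.95 | 3 | 72.0 |
| | | 0.9, fixed or annealed | **0.475** | **1** | **1.0** |
| | | 0.99 | **0.0475** | **1** | **2.0** |

The threshold has no fitted parameter. It separates the successful runs from the collapsed ones, including across the three tasks at $\gamma=0.9$. Theorem 2 shows that the layer in the collapsed runs is not weakly differentiable. Those runs use Adam and shared network weights, so the agreement is evidence for the mechanism of Theorem 3 and does not prove that it caused the collapse.

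## 6 Conclusion

The mass that a relaxation may misplace determines which ties it can smooth, and hence which gradient moments can be finite. LaPrune reaches this limit at every hardness. Its large gradients near the binary endpoint are therefore a cost of the requirement itself, and a more accurate solver cannot remove them. The results suggest specifying schedules in terms of $D$ and ending them at or above $2/3$.

**Limitations.** The quantitative bounds assume Gaussian scores. Their constants are not optimized, and they do not match as $\gamma\to0$. The obstruction concerns guarantees for almost every input, and does not apply to hardness imposed only on average. The dynamical results concern continuous time and free scores. Finite steps, or updates from other examples through shared weights, can move a score across the cutoff. We do not treat the dynamics at $\gamma=\gamma_\star$.

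## References

- Antczak, J.; Wojciechowicz, J.; Struski, Ł.; and Tabor, J. 2026a. LaPrune: Controllable Differentiable Sparsity at Million Scale. arXiv:2608.04057.
- Antczak, J.; et al. 2026b. Fast LapSum: Exact Differentiable Top-$k$ at Million Scale. arXiv:2608.06912.
- Borell, C. 1975. The Brunn–Minkowski Inequality in Gauss Space. *Invent. Math.* 30.
- Brezis, H.; and Nirenberg, L. 1995. Degree Theory and BMO, Part I. *Selecta Math.* 1.
- Epasto, A.; Mahdian, M.; Mirrokni, V.; and Zampetakis, M. 2020. Optimal Approximation–Smoothness Tradeoffs for Soft-Max Functions. arXiv:2010.11450.
- Esmaeili, B.; et al. 2023. Topological Obstructions and How to Avoid Them. arXiv:2312.07529.
- Hoyer, P. 2004. Non-negative Matrix Factorization with Sparseness Constraints. *JMLR* 5.
- Marchioro, C.; and Pulvirenti, M. 1994. *Mathematical Theory of Incompressible Nonviscous Fluids.* Springer.
- Rényi, A. 1953. On the Theory of Order Statistics. *Acta Math. Acad. Sci. Hungar.* 4.
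- Sander, M.; et al. 2023. Fast, Differentiable and Sparse Top-$k$: A Convex Analysis Perspective. *ICML.*
- Schoen, R.; and Uhlenbeck, K. 1983. Boundary Regularity and the Dirichlet Problem for Harmonic Maps. *J. Differential Geom.* 18.
- Struski, Ł.; et al. 2025. LapSum: One Method to Differentiate Them All. *ICML.*
- Sudakov, V.; and Tsirelson, B. 1978. Extremal Properties of Half-Spaces for Spherically Invariant Measures. *J. Soviet Math.* 9.
- Tran Huu, T.; et al. 2026. Geometric and Stochastic Analysis of Discontinuities in Sparse Mixture-of-Experts. arXiv:2606.19036.
- Vivier-Ardisson, G.; Sander, M.; Parmentier, A.; and Blondel, M. 2026. Differentiable Knapsack and Top-$k$ Operators via Dynamic Programming. arXiv:2601.21775.
- Xie, Y.; et al. 2020. Differentiable Top-$k$ with Optimal Transport. *NeurIPS.*

## Supplementary Materials

### A. Proof of the Jacobian Bound

**Domain.** Take any $t>0$, with $b$ chosen to meet the budget. Put $e_i=1-p_{(i)}$ for $i\le k$ and $e_i=p_{(i)}$ for $i>k$. Each of these two groups sums to the misplaced mass $E$, and their largest members are $e_k$ and $e_{k+1}$. Call $(i,i')$ a *crossing pair* if $i\le k<i'$. Since $\sigma(z)\le\frac12e^z$ for all $z$, every crossing pair satisfies

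$$
e_ie_{i'}\le\exp\!\big(-(r_{(i)}-r_{(i')})/t\big),
\qquad\text{and}\qquad
E^2=\sum_{\text{crossing}}e_ie_{i'}.\tag{4}
$$

If $r_{(k)}>r_{(k+1)}$, then $\mathcal D(p)\to0$ as $t\to0$ by (4). If there is a tie at the cutoff, the budget keeps the common mask value of the tied block in $[1/n,1-1/n]$. All other entries then tend to zero or one, so $\mathcal D(p)\to jl/(j+l)$.

As $t\to\infty$, $\mathcal D(p)\to h_n>D$. Strict monotonicity gives the stated description of $\Omega$ and uniqueness of $(b,t)$. Constant vectors have $\mathcal D(p)=h_n$ and are excluded. The bound on $t$ follows from

$$
|p_i-a|\le\frac{r_{(1)}-r_{(n)}}{2t},\qquad\sum_i(p_i-a)^2=na(1-a)\gamma.
$$

**Derivative.** We have $t\,\mathrm dz=\mathrm dr-\mathbf 1\,\mathrm db-z\,\mathrm dt$. The linearized constraints are $\sum_iw_i\,\mathrm dz_i=\sum_iw_ip_i\,\mathrm dz_i=0$. Since $K>0$ on $\Omega$ by (2), they determine $(\mathrm db,\mathrm dt)$ uniquely, with

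$$
t\,\mathrm dz=\widetilde{\mathrm dr}-\tilde z\,\mathrm dt,\qquad
\mathrm dt=\langle W\tilde p,\mathrm dr\rangle/K.\tag{5}
$$

The implicit function theorem and the Lipschitz continuity of $\sigma'$ give openness and regularity. The formula in (3) follows from $\mathrm dp=W\,\mathrm dz$, and substitution gives $J\mathbf 1=Jr=0$.

**Norm.** Let $L=|\bar z|$, and let $s_i$ be the average of $\sigma'$ between $\bar z$ and $z_i$. Then $p_i-\sigma(\bar z)=s_i\tilde z_i$ and $K=\sum_iw_is_i\tilde z_i^2$. A weighted mean minimizes the weighted sum of squared deviations, and $w_i\le\frac12$. Therefore

$$
\|W\tilde z\|^2\le K\max_i\frac{w_i}{s_i},\qquad
\|W\tilde p\|^2\le\frac12\sum_iw_is_i^2\tilde z_i^2\le\frac K2\max_is_i .
$$

If $|z_i|\ge L$, then $s_i\ge w_i$. Otherwise $u=|\tilde z_i|\le2L$, and $\sigma'(x)\ge w_ie^{-|x-z_i|}$ gives $s_i\ge w_i(1-e^{-u})/u\ge w_i/(1+u)$. Thus $w_i/s_i\le1+2L$.

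Next, $s_i\le\frac12$. For $L>0$ we also have $s_i\le2/L$. This follows from $s_i\le1/|\tilde z_i|$ if $|\tilde z_i|\ge L/2$, and from $s_i\le\frac12e^{-L/2}$ otherwise.

Since $(1+2L)\min\{\frac12,\frac2L\}\le\frac92$, the last term of $tJ$ has norm at most $\frac32$. Finally, $0\preceq W-ww^\top/N\preceq W$, so $\|tJ\|\le2$. $\square$

### B. Proof of the Topological Obstruction

**A slice through a tie.** Choose $j,l\ge1$ attaining $h_{d+1}$. Partition the indices into sets $A,T,B$ of sizes $k-j$, $d+1$, and $n-k-l$. Let $U$ be the $d$-dimensional space of zero-sum vectors supported on $T$, and let $\pi$ be the orthogonal projection onto it. By compactness, there is $c\in(0,1]$ such that the $j$ largest entries on $T$ of any $u\in U$ sum to at least $c\|u\|$.

For $u\in U$ with $\|u\|<2$, consider

$$
r=R\,(3\cdot\mathbf 1_A-3\cdot\mathbf 1_B+u+\xi),\qquad \xi\in U^\perp,\quad\|\xi\|_1<c/8 .
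$$

Since $\psi(x)=o(x)$, we can fix $R$ so large that $\hat S$ is always within $c/4$ of optimal for the scores $3\cdot\mathbf 1_A-3\cdot\mathbf 1_B+u$. A set that omits a point of $A$ or contains a point of $B$ can be improved by more than $1$ with one exchange. Hence $\hat S=A\cup Q$, where $Q\subset T$ has $j$ elements, and

$$
\langle u,\mathbf 1_Q\rangle\ge c\|u\|-c/4.\tag{6}
$$

Put $p=P(r)$ and $\Psi(u)=\pi p$. From $E(p,\hat S)\le D$,

$$
\langle\Psi(u),\mathbf 1_Q\rangle
=\frac{l\sum_{i\in Q}p_i-j\sum_{i\in T\setminus Q}p_i}{j+l}
\ge\frac{l(j-D)-jD}{j+l}=h_{d+1}-D>0.\tag{7}
$$

**Averaging.** This step is the critical-exponent argument of Schoen and Uhlenbeck (1983), developed by Brezis and Nirenberg (1995). Suppose that $P\in W^{1,d}_{\rm loc}$. By Fubini's theorem for Sobolev functions, fix $\xi$ so that $\Psi\in W^{1,d}(\{\|u\|<2\})$ and (6)–(7) hold for almost every $u$.

For $\|u\|\le1$, let $\Psi_\varepsilon(u)$ be the mean of $\Psi$ over the ball $B_\varepsilon(u)\subset U$. This map is continuous. The Poincaré and Hölder inequalities in dimension $d$ give

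$$
\frac1{|B_\varepsilon|}\int_{B_\varepsilon(u)}\|\Psi-\Psi_\varepsilon(u)\|
\le C\|\nabla\Psi\|_{L^d(B_\varepsilon(u))}.
$$

The right side tends to zero uniformly in $u$. If $P$ is instead assumed continuous, the left side does so by uniform continuity.

Each $u$ therefore has a point $u'\in B_\varepsilon(u)$ satisfying (6)–(7) with $\|\Psi(u')-\Psi_\varepsilon(u)\|=o(1)$, uniformly in $u$. For small $\varepsilon$, it follows that every $u$ in the closed unit ball has a set $Q$ with

$$
\langle\Psi_\varepsilon(u),\mathbf 1_Q\rangle>0,\qquad
\langle u,\mathbf 1_Q\rangle\ge c\|u\|-c/2.
$$

In particular, $\Psi_\varepsilon$ never vanishes. Brouwer's theorem gives a point with $u=-\Psi_\varepsilon(u)/\|\Psi_\varepsilon(u)\|$. At that point, the first inequality makes $\langle u,\mathbf 1_Q\rangle$ negative and the second makes it positive. $\square$

### C. Proof of the Lower Bound in Theorem 1

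Let $P\in\mathcal A_\gamma$ be weakly differentiable. Since $G_q\ge G_1$, it suffices to take $q=1$. Gaussian isoperimetry (Borell 1975; Sudakov and Tsirelson 1978) and the coarea formula give

$$
\mathbb E\|\nabla f\|\ge\int_{\mathbb R} I(\Pr(f>s))\,ds
$$

for bounded, weakly differentiable $f$. Apply this to $f=P_i^2/2-P_i^3/3$ and sum over $i$. Since $\|\nabla P_i\|\le\|\nabla P\|$ and $\mathcal D(P)\le2D$,

$$
2D\,G_1(P)\ge\sum_i\int_0^1s(1-s)\,I(\Pr(P_i>s))\,ds.\tag{8}
$$

Each index belongs to $S=S(r)$ with probability $a$. Define

$$
\delta_i(s)=\big[\Pr(P_i>s\mid i\in S)-\Pr(P_i>s\mid i\notin S)\big]^+ .
$$

Then $\Pr(P_i>s)=\delta_ia+(1-\delta_i)u$ for some $u\in[0,1]$. As $I$ is concave and nonnegative, $I(\Pr(P_i>s))\ge\delta_i(s)I(a)$. Admissibility gives

$$
\sum_i\int_0^1\delta_i(s)\,ds\ge\frac{k-D}{a}-\frac{D}{1-a}=n\gamma.
$$

The function $\frac1n\sum_i\delta_i$ thus takes values in $[0,1]$ and has integral at least $\gamma$. Its integral against $s(1-s)$ is at least $2\int_0^{\gamma/2}s(1-s)\,ds\ge\gamma^2/6$. Now (8) gives $G_1(P)\ge\gamma^2\Gamma/12$. $\square$

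### D. Proof of the Upper Bound in Theorem 1

The symmetry $(r,k,p)\mapsto(-r,n-k,\mathbf 1-p)$ lets us assume $a\le1/2$. Put $\nu=\lfloor q\rfloor+1$. Then $2\le\nu\le d$ and $1/2\le h_\nu\le D\le k$. Constants $C$ in this section depend only on $q$. By Lemma 1, the main task is to bound the moments of $1/t$.

**Score spacings.** By the representation of Rényi (1953), the variables

$$
X_i=i\log\frac{1-\Phi(r_{(i+1)})}{1-\Phi(r_{(i)})},\qquad 1\le i<n,
$$

are independent standard exponentials. Let $\Lambda=\sum_{i\le k}(1+r_{(i)}^+)$. The Gaussian hazard rate satisfies $\phi(x)/(1-\Phi(x))\le1+x^+$, so

$$
\Lambda\,(r_{(i)}-r_{(i+1)})\ge\min\{1,k/i\}\,X_i.\tag{9}
$$

Jensen's inequality gives

$$
\mathbb E\,e^{(\Lambda/k-1)^2/4}\le\frac1k\sum_{i=1}^n\mathbb E\,e^{r_i^2/4}=\frac{\sqrt2}{a}.
$$

We also use the standard estimate $I(a)\ge ca\sqrt{\log(1/a)}$ for $a\le1/2$, with $c>0$ absolute. Together these yield

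$$
\|\Lambda\|_{L^s}\le C_s\,nI(a)\qquad(1\le s<\infty).\tag{10}
$$

Let $\omega_j=k/(k+j)$ and $\ell_m=\sum_{j=0}^{m-1}\omega_j$. Then $1/(j+1)\le\omega_j\le1$ and

$$
\ell_m\ge\max\{1,\ \log(m+1),\ k\log(1+m/k)\}.
$$

The *length* of a crossing pair is $m=i'-i$. At most $m$ pairs have length $m$. Let $Y$ be the minimum of $1$ and of the ratios $\Lambda(r_{(i)}-r_{(i')})/\ell_m$ over crossing pairs of length $m\ge\nu$.

By (9), the numerator of such a ratio is at least $\sum_{j<m}\omega_jX_{i+j}$. The exponential Markov inequality bounds the probability that the ratio is below $\varepsilon$ by

$$
\prod_{j=0}^{m-1}\frac{e^{\omega_j}}{1+\omega_j/\varepsilon}.
$$

Each of the first $\nu$ factors is at most $e\nu\varepsilon$. For the others, use $1+\omega/\varepsilon\ge\varepsilon^{-\omega}$, valid for $\omega\in[0,1]$. When $\varepsilon\le e^{-4}$, they are at most $e^{-3/(j+1)}$. The product is therefore at most $C\varepsilon^\nu m^{-3}$. Summing over pairs gives

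$$
\Pr(Y<\varepsilon)\le C\varepsilon^\nu.\tag{11}
$$

**The temperature.** Put $\zeta=\Lambda t/Y$. We claim that

$$
\frac1\zeta\le\frac{C(1+|\log X_k|)}{D}.\tag{12}
$$

Let $\eta$ be the sum of $e_ie_{i'}$ over crossing pairs of length at least $\nu$. By (4),

$$
\eta\le\sum_{m\ge1}m\,e^{-\ell_m/\zeta},\qquad E^2\le\nu^2+\eta.
$$

*Case 1: $D\ge4(\nu+2)$.* If $\zeta>k/4$, then $\zeta>D/4$. Otherwise,

$$
\eta\le\int_0^\infty(x+1)(1+x/k)^{-k/\zeta}\,dx\le\tfrac83\zeta^2+\tfrac43\zeta .
$$

By (1), $D/2\le E\le\nu+2(\zeta+1)$, so $\zeta\ge D/8$. Both alternatives give (12).

*Case 2: $D<4(\nu+2)$.* We may assume $\zeta\le1/12$, since otherwise (12) is immediate. Put $\rho=e^{-1/(4\zeta)}<1/8$. Then $e^{-\ell_m/\zeta}\le\rho^2(m+1)^{-3}$, so $\eta\le\rho^2$.

Define $A_j=\sum_{i\le k+1-j}e_i$ and $B_l=\sum_{i\ge k+l}e_i$. We have $A_1=B_1=E\ge1/4$. Choose the largest $j$ and $l$ with $A_j>\rho$ and $B_l>\rho$. If $j+l>\nu$, then $A_jB_l\le\eta\le\rho^2$, a contradiction. Hence $j+l\le\nu$.

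Consider the window of ranks $k+1-j,\dots,k+l$. Entries outside it contribute at most $2\rho$ to $\mathcal D(p)$. Its mass $x$ satisfies $|x-j|\le\rho$. Its contribution to $\mathcal D(p)$ equals $x(j+l-x)/(j+l)$ minus the sum of squared deviations of its entries from their mean. The first term is $1$-Lipschitz in $x\in[0,j+l]$. Consequently,

$$
h_\nu\le D\le h_\nu+3\rho-\tfrac12\big(p_{(k)}-p_{(k+1)}\big)^2 .\tag{13}
$$

Both $e_k$ and $e_{k+1}$ are at least $(E-\rho)/\nu\ge1/(8\nu)$. Thus $\sigma'\ge1/(8\nu)$ between $z_{(k+1)}$ and $z_{(k)}$. By (9),

$$
p_{(k)}-p_{(k+1)}\ge\frac{X_k}{8\nu\zeta Y}\ge\frac{X_k}{8\nu}.
$$

With (13), this gives $X_k^2\le384\nu^2e^{-1/(4\zeta)}$, which proves (12).

**Moments.** Lemma 1 and (12) imply

$$
\|J\|\le\frac{C\,\Lambda\,(1+|\log X_k|)}{D\,Y}.
$$

Take $q'=(q+\nu)/2$. By (11), $\|1/Y\|_{L^{q'}}\le C$. The variable $\log X_k$ has moments of all orders. Hölder's inequality and (10) give $(\mathbb E\|J\|^q)^{1/q}\le C\Gamma$.

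**Weak differentiability.** Almost every line parallel to a coordinate axis contains finitely many ties and no triple tie. If $D>1/2$, such a line lies in $\Omega$.

If $D=1/2$, the line leaves $\Omega$ only at double ties at the cutoff. On approaching such a point we have $t\to0$, because $t$ is bounded and a positive limit point would place the tie in $\Omega$. Since $e_k,e_{k+1}\ge E/n\ge1/(4n)$, (4) forces all other $e_i$ to zero. The two constraints then force both tied entries to $1/2$. So $P_\gamma$ extends continuously across the tie.

In either case, $P_\gamma$ is continuous and $C^1$ off a finite set on almost every such line. Its derivative there is locally integrable by Fubini's theorem, so it is locally absolutely continuous on almost every line. Hence $J$ is its weak derivative. $\square$

### E. Proof of the Trainability Threshold

Constants in this section may depend on $n$, the hardness range, the bound on $g$, and the trajectory. Both flows have velocity in the range of $J^\top$. By (3),

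$$
\sum_i\dot r_i=0,\qquad\sum_ir_i\dot r_i=0.\tag{14}
$$

The mean and the norm of $r$ are therefore constant.

#### The Frozen Phase

The argument adapts the use of a cluster's moment of inertia to exclude collisions, familiar from point-vortex dynamics (Marchioro and Pulvirenti 1994).

Here $D\in[D_1,D_2]\subset(0,1/2)$, so $\Omega=\{r_{(k)}>r_{(k+1)}\}$. By continuity, $S=S(r(s))$ is constant while the solution is in $\Omega$. We must show that it cannot approach the boundary in finite time.

By (1), $p_{(k)}\ge1-D_2>\frac12>D_2\ge p_{(k+1)}$. It follows that

$$
r_{(k+1)}<b<r_{(k)},\qquad t\le C\,(r_{(k)}-r_{(k+1)}).\tag{15}
$$

The weights at these two ranks are $e_k,e_{k+1}\ge D_1/(2n)$, so (2) gives $K\ge c>0$. Also $\|W\tilde z\|_1\le2\sum_iw_i|z_i|\le n$. Formula (3) now yields

$$
|\dot r_i|=\frac{w_i}{t}\left|\tilde g_i-\tilde p_i\frac{\langle W\tilde z,g\rangle}{K}\right|\le\frac Ct\,e^{-|r_i-b|/t}.\tag{16}
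$$

For a set $T$ of indices, let $m_T$ be its mean score and $V_T=\sum_{i\in T}(r_i-m_T)^2$. Suppose that the cutoff gap has infimum zero. Then some $T$ meeting both $S$ and its complement has $\inf_sV_T=0$. Choose such a $T$ maximal under inclusion. For each $i\notin T$, at all times,

$$
V_T+(r_i-m_T)^2\ge V_{T\cup\{i\}}\ge c>0.
$$

By (15), $b$ lies between two scores in $T$. Hence $|b-m_T|\le\sqrt{V_T}$ and $t\le C\sqrt{V_T}$. Whenever $V_T$ is below a sufficiently small $\varepsilon_0$, each $i\notin T$ therefore has $|r_i-b|\ge c'>0$, and (16) gives $|\dot r_i|\le Ct^2\le CV_T$. At those times, (14) implies

$$
\dot V_T=2\sum_{i\in T}(r_i-m_T)\dot r_i=-2\sum_{i\notin T}(r_i-m_T)\dot r_i\ge-CV_T .
$$

Thus $V_T(s)\ge\min\{\varepsilon_0,V_T(0)\}e^{-Cs_1}>0$, a contradiction.

On every bounded time interval, the solution stays in a compact subset of $\Omega$. A gradient flow with a bounded continuous upstream gradient therefore continues for all time. $\square$

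#### The Trainable Phase

Now $D>1/2$ is fixed. The temperature is bounded along the flow, by Lemma 1 and (14). Let $v=t\nabla p_y$. By (3),

$$
v_i=w_i\Big(\mathbf 1\{i=y\}-\frac{w_y}{N}-\mu\tilde p_i\Big),\qquad \mu=\frac{w_y\tilde z_y}{K}.\tag{17}
$$

Change time by $d\theta=ds/(t^2p_y)$. Let $[0,\theta_\star)$ be the maximal interval, and use primes on $r,p,z$ for derivatives in $\theta$. By (3) and (5),

$$
r'=tv,\qquad p_y'=\|v\|^2,\qquad\|p'\|\le2\|v\|\le4,\qquad
z'=\tilde v-\tilde z\,\frac{\langle W\tilde p,v\rangle}{K}.\tag{18}
$$

If $p_y$ ever exceeds $k/(k+1)$, the budget forces $r_y>r_{(k+1)}$ from then on. We may therefore assume that $p_y(0)\le p_y\le k/(k+1)$ throughout. In particular, $w_y/N$ is bounded away from zero.

**Step 1: The mask converges.** If $\theta_\star<\infty$, this follows from $\|p'\|\le4$. Suppose that $\theta_\star=\infty$.

Let $\mathcal C$ be the set of masks of hardness $\gamma$ in which $p_y$ is fractional and all other fractional entries are equal. This set is finite. Once the zeros and ones are specified, the two remaining values lie on both a line and an ellipse.

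Suppose that $p\to p^*$ and $v\to0$ along a sequence of times. For every $i\ne y$ with $p_i^*\in(0,1)$, (17) gives $w_y/N+\mu\tilde p_i\to0$. At least one such index exists, because $k$ is an integer. Hence $|\mu|$ is eventually bounded away from zero, and subtracting two of these relations shows that $p^*\in\mathcal C$.

By compactness, $\|v\|\ge c_\varepsilon>0$ whenever $p$ is outside the $\varepsilon$-neighborhood of $\mathcal C$. There, (18) gives $p_y'\ge c_\varepsilon^2$ and $\|p'\|\le2p_y'/c_\varepsilon$. So the path spends finite time, and has finite length, outside each such neighborhood. It can leave the $2\varepsilon$-neighborhood from the $\varepsilon$-neighborhood only finitely often. It therefore converges to a point of $\mathcal C$.

In either case, denote the limit by $p^*$ and its set of fractional coordinates by $T$. Then $y\in T$, and $|T|\ge3$ because $D>1/2$. All limits below are taken as $\theta\to\theta_\star$.

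**Step 2: Tied competitors repel.** We show that the following conditions cannot hold together:

- the entries $p_i^*$ for $i\in T\setminus\{y\}$ are equal,
- $\mu<0$ eventually,
- $v_i/\mu\to0$ for all $i\in T\setminus\{y\}$.

Assume all three, and take distinct $i,j\in T\setminus\{y\}$. Write $v_i=-\sigma'(z_i)F(z_i)$, where $F(x)=w_y/N+\mu(\sigma(x)-\bar p)$. Between $z_i$ and $z_j$, the function $\sigma'$ is bounded away from zero, and $F=o(|\mu|)$ because $F$ is monotone. At late times, almost everywhere on that interval,

$$
\frac{d}{dx}(\sigma'F)\le\sigma'\,(|F|+\mu\sigma')<0.
$$

Thus $v_i-v_j$ has the sign of $r_i-r_j$, and $|r_i-r_j|$ is eventually nondecreasing. It is also positive, since the hyperplane $r_i=r_j$ is invariant, solutions are unique, and the initial scores are distinct. But $|r_i-r_j|=t|z_i-z_j|\to0$, a contradiction.

**Step 3: The limit is not constant on $T$.** Suppose that $p^*_i=u$ for all $i\in T$. Since $\gamma>0$, some index lies outside $T$. Put

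$$
\varepsilon=\sum_{i\notin T}|p_i-p_i^*|>0,\qquad L=\log(1/\varepsilon).
$$

We write $\asymp$ for equality up to positive constant factors at late times. For $i\notin T$, eventually $w_i=|p_i-p_i^*|$ and $|z_i|=\log(1/(2w_i))$. Hence $\sum_{i\notin T}w_i|z_i|\asymp\varepsilon L$.

The two constraints make $\sum_i(p_i-u)$ and $\sum_i(p_i-u)^2$ the same for $p$ as for $p^*$. Therefore

$$
\sum_{i\in T}(p_i-u)=O(\varepsilon),\qquad\sum_{i\in T}(p_i-u)^2\asymp\varepsilon .
$$

The ranges of $p$ and $z$ on $T$ thus have length $\asymp\sqrt\varepsilon$. In (2), the pairs with exactly one index in $T$ dominate, so $K\asymp\varepsilon L$. For $i\in T$,

$$
\tilde z_i=\frac1N\sum_{j\in T}w_j(z_i-z_j)+O(\varepsilon L)=O(\sqrt\varepsilon),\qquad\tilde p_i=O(\sqrt\varepsilon).\tag{19}
$$

It follows that $\mu\tilde p_i=O(1/L)$ on $T$. Let $w_*=\min\{u,1-u\}$. For each $i\in T\setminus\{y\}$, (17) gives $(r_y-r_i)'=(w_*+o(1))\,t$. Since $r_y-r_i\to0$,

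$$
r_i-r_y=(w_*+o(1))\int_\theta^{\theta_\star}t .
$$

The differences $z_i-z_y$ are consequently positive and asymptotically equal. The largest is the length of the range of $z$ on $T$, so each is $\asymp\sqrt\varepsilon$. By (19), $\tilde z_y\le-c\sqrt\varepsilon$. Thus $\mu\le-c/(\sqrt\varepsilon L)\to-\infty$, which contradicts Step 2.

**Step 4: The target is selected.** We have $w_i\to0$ and $w_iz_i\to0$ off $T$. By (2) and Step 3, $K$ tends to a positive limit. Both $\mu$ and $v$ converge, and (18) gives $\|z'\|\le C(1+\|z\|)$.

If $\theta_\star$ were finite, $z$ would remain bounded. The variance of the entries of $r=b\mathbf 1+tz$ is a positive constant, so $t$ would be bounded away from zero. The solution would then stay in a compact subset of $\Omega$, contradicting maximality. Hence $\theta_\star=\infty$.

Since $\int\|v\|^2\,d\theta\le1$, we have $v\to0$. By Step 1, the entries of $p^*$ on $T\setminus\{y\}$ have a common value $u$. For any index $i$ in that set,

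$$
1-\mu(p_y-p_i)=\frac{v_y}{w_y}-\frac{v_i}{w_i}\to0 .
$$

So $\mu\to1/(p_y^*-u)$, and Step 2 forces $p_y^*>u$. Fewer than $k$ entries of $p^*$ equal one, and all other entries apart from $p_y^*$ are strictly smaller than it. LaPrune preserves order, so $r_y>r_{(k+1)}$ at all sufficiently late times. $\square$
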